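# Efficient Independent Component Analysis of Convolutive Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In acoustics and wireless communication, independent sources reach the sensors through a filter rather than a matrix. We determine how accurately they can be separated when the filter may be two-sided and infinitely long, and when neither the distribution nor the temporal dependence of any source is modeled. We assume as many sensors as sources, no noise, an invertible filter, and stationary sources with sixth moments and positive spectra. The filter coefficients and the strong mixing coefficients must decay at a sufficiently fast polynomial rate. At each frequency, all sources but at most one must be non-Gaussian in a sense that we define. We construct a noniterative estimate that is $\sqrt n$-consistent and asymptotically normal for every square-summable linear functional of the separating filters. Its variance is explicit. If the sources also have finite Fisher information, the estimate is efficient, even in comparison with estimates that know the source laws.

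*Key words and phrases.* Independent component analysis, convolutive mixtures, semiparametric models, efficient score function, local asymptotic normality.

## 1. Introduction

When several people speak in a room, each microphone records every voice together with its echoes. Radio signals that travel along several paths are mixed in the same way. Independent component analysis (ICA) must then work with the convolutive model

$$X_t=\sum_{r\in\mathbb Z}A[r]\,S_{t-r},\tag{1.1}$$

where the $A[r]$ are unknown $m\times m$ matrices and the coordinates $S_1,\dots,S_m$ of $S$ are independent stationary processes with unknown laws. We observe $X_1,\dots,X_n$.

Let $A(\lambda)=\sum_rA[r]e^{-\mathrm ir\lambda}$ and $W=A^{-1}$. Write $A_j$ for a column of $A$ and $W_j$ for a row of $W$. A filter acting on one source can be absorbed into the law of that source. As in [5], we therefore estimate the projections

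$$P_j(\lambda)=A_j(\lambda)W_j(\lambda),\qquad j=1,\dots,m.$$

The filtered signal $Y_j=P_j*X=A_j*S_j$ is what the sensors would record if only source $j$ were active. Both the parameter $P=(P_1,\dots,P_m)$ and the nuisance parameters are infinite-dimensional.

For constant $A$ and i.i.d. sources, the efficient score was studied by Amari and Cardoso [1], and Chen and Bickel [6] constructed an estimate that attains the information bound. Starck [14] gives a recent treatment by characteristic functions. Cramér–Rao bounds for instantaneous mixtures of dependent samples are given in [2].

Two classes of methods address (1.1). The first treats short-time Fourier coefficients as instantaneous mixtures [13], an approximation whose limits are discussed in [3]. The second works with (1.1) itself, through polyspectra [17] or entropy rates [12]. More is known when the sources are i.i.d. in time. Zhang, Amari and Cichocki [19] derived semiparametric estimating functions, Gassiat [9] obtained adaptive estimates for scalar noncausal autoregressions, and [10, 16] treat vector ARMA models of finite order. We know of no earlier estimate that has been proved efficient for (1.1) when the temporal structure of the sources is unknown, or when the filter has unrestricted length.

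This paper allows both. To each source we attach a function $\theta_j(\lambda)\in[0,1]$ that measures how Gaussian it is at frequency $\lambda$. Under the invertibility, decay, moment and non-Gaussianity conditions C1–C3 below, the relative leakage of source $k$ into our estimate of source $j$ behaves like $n^{-1/2}$ times Gaussian white noise in frequency, with intensity

$$\frac{\theta_j(\lambda)}{1-\theta_j(\lambda)\theta_k(\lambda)}.\tag{1.2}$$

For sources with finite Fisher information, (1.2) is also the information bound. The estimate needs no starting value, no filter order and no minimum-phase assumption.

Two of our devices have earlier forms. The starting estimate uses the Hessian of the log characteristic function, an idea of Yeredor [18] that was applied to filters in [8]. The efficient step carries out, frequency by frequency, the least squares score estimation of Cox [7] and Jin [11] that underlies [6].

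Section 2 describes the information bound and the estimate. Section 3 states the theorems and Section 4 gives examples. Proofs are in Sections 5 and 6 and the Appendix.

*Notation.* Filters have real coefficients $B[r]$ and are identified with their transfer functions. Integrals over frequency use the uniform probability measure on $[-\pi,\pi]$. The corresponding $L^2$ inner product and norm, summed over entries and over tuples, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We put $\|B\|_\beta=\sum_r(1+|r|)^\beta|B[r]|$. The operator $\Pi_L$ deletes the coefficients with $|r|>L$, and $B^*$ is the conjugate transpose.

For a sequence $a$, let $a\cdot X=\sum_ta[t]^TX_t$. A function of the path is identified with the stationary process obtained by shifting the path. Cross-spectra are $F_{UV}(\lambda)=\sum_r\operatorname{Cov}(U_r,V_0)e^{-\mathrm ir\lambda}$, with $F_U=F_{UU}$ and $f_j=F_{S_j}$. The number $m$ is fixed, and constants $C$ may depend on $A$ and the source laws.

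## 2. Semiparametric inference

### 2.1. Efficient estimates

Let $\Phi=(\Phi_1,\dots,\Phi_m)$ be matrix filters with $\|\Phi\|<\infty$, and put $\nu(A)=\langle\Phi,P\rangle$. Every entry of every coefficient $P_j[r]$ has this form.

Let $\mathcal H$ be the space of $m\times m$ filters with zero diagonal and finitely many nonzero coefficients. For $H\in\mathcal H$, let $\mathbb P_{n,H}$ be the law of the data when $A$ is replaced by $Ae^{H/\sqrt n}$ and the source laws are unchanged. An estimate $\nu_n$ is *regular* if $\sqrt n\{\nu_n-\nu(Ae^{H/\sqrt n})\}$ has a limit law under $\mathbb P_{n,H}$ that does not depend on $H$.

We use the following result ([15], Theorems 3.11.2 and 3.11.5). Suppose that these experiments are locally asymptotically normal, and that the derivative of $\nu$ has norm $\sigma$ with respect to the information. Then the limit law of any regular estimate has $N(0,\sigma^2)$ as a convolution factor. Moreover, every estimate satisfies

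$$\sup_{\mathcal H_0\subset\mathcal H\text{ finite}}\ \liminf_n\ \max_{H\in\mathcal H_0}E_{n,H}\,\ell\big(\sqrt n\,|\nu_n-\nu(Ae^{H/\sqrt n})|\big)\ \ge\ E\,\ell(|N(0,\sigma^2)|)\tag{2.1}$$

for bounded, continuous, nondecreasing $\ell\ge0$. Since the source laws are held fixed, these bounds also apply to estimates that know them.

### 2.2. Gaussianity at a frequency

For a centered real random variable $\eta$, define

$$z(\eta)=e^{\mathrm i\eta}-(1+\mathrm i\eta)Ee^{\mathrm i\eta}.$$

For a centered scalar source $\zeta$ with spectral density $f$, and a finitely supported $a$, let

$$\Gamma_a(\lambda)=\sum_sE[\zeta_s\,z(a\cdot\zeta)]\,e^{-\mathrm is\lambda}.$$

If $\zeta$ is Gaussian, integration by parts gives $\Gamma_a\equiv0$. We call $\zeta$ *non-Gaussian at $\lambda$* if $\Gamma_a(\lambda)\ne0$ for some $a$ such that $Ee^{\mathrm i\tau a\cdot\zeta}\ne0$ for $0\le\tau\le1$.

Next define

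$$\theta(\lambda)=\inf_{Z,\gamma}\ \frac{f-2\operatorname{Re}(\gamma F_{Z\zeta})+\gamma F_Z\gamma^*}{f}(\lambda)\ \in[0,1].\tag{2.2}$$

Here $Z$ consists of the real and imaginary parts of finitely many variables $z(a\cdot\zeta)$, and $\gamma$ is a complex row vector. Thus $\theta(\lambda)$ is the fraction of the power at $\lambda$ that is left after regression on these variables. We write $\theta_j$ when $\zeta=S_j$.

Clearly $\theta(\lambda)<1$ if and only if some $\Gamma_a(\lambda)\neq0$. So non-Gaussianity at $\lambda$ implies $\theta(\lambda)<1$. The converse holds if the characteristic functions of $\zeta$ have no zeros.

### 2.3. Efficient score and information

Let $v=(v_{jk})_{j\ne k}$, where $v_{jk}$ is a centered, square-integrable function of the path of $S_j$. Define

$$\Lambda_n(v)=\frac1{\sqrt n}\sum_{j\ne k}\sum_{t=1}^nv_{jk,t}S_{k,t},\qquad [v,w]=\sum_{j\ne k}\int\big(F_{v_{jk}w_{jk}}f_k+F_{v_{jk}S_j}F_{w_{kj}S_k}\big).$$

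By Lemma A.5, these sums are asymptotically normal with covariance $[v,w]$. They have conditional mean zero given any one source, so they are orthogonal to the scores of the source laws.

If $\int\theta_j^{-1}<\infty$, source $j$ has a score process $\psi_j$, the analogue of the density score of an i.i.d. source (Lemma A.4). We shall show that the score in direction $H$ is asymptotically $\Lambda_n(w^H)$, where $w^H_{jk}=\overline{H_{jk}}*\psi_j$. With $h_{jk}=(f_k/f_j)^{1/2}H_{jk}$, the information is

$$[w^H,w^H]=\sum_{j\ne k}\int\big(\theta_j^{-1}|h_{jk}|^2+h_{jk}h_{kj}\big).\tag{2.3}$$

The derivative of $P_j$ in this direction is $\dot P_j=\sum_{k\ne j}(A_kH_{kj}W_j-A_jH_{jk}W_k)$. Hence

$$\langle\Phi,\dot P\rangle=-\sum_{j\ne k}\int h_{jk}\phi_{jk},\qquad \phi_{jk}=(f_j/f_k)^{1/2}\,W_k(\Phi_j-\Phi_k)^*A_j.\tag{2.4}$$

The resulting bound will be

$$\sigma^2(\Phi)=\sum_{j\ne k}\int\frac{\theta_j|\phi_{jk}|^2-\theta_j\theta_k\operatorname{Re}(\phi_{jk}\phi_{kj})}{1-\theta_j\theta_k}.\tag{2.5}$$

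### 2.4. The ICA estimate

For a sequence $a$ with values in $\mathbb R^m$, put $\xi=e^{\mathrm ia\cdot X}$ and $\varphi=E\xi$, and define

$$Q_a[s,t]=\varphi\,E[X_sX_t^T\xi]-E[X_s\xi]\,E[X_t\xi]^T-\varphi^2E[X_sX_t^T].\tag{2.6}$$

Let $Q_a(\lambda,\mu)=\sum_{s,t}Q_a[s,t]e^{-\mathrm is\lambda+\mathrm it\mu}$ and

$$M_a(\lambda)=\Big\{\int Q_a(\lambda,\mu)F_X(\mu)^{-1}Q_a(\lambda,\mu)^*\,d\mu\Big\}F_X(\lambda)^{-1}.\tag{2.7}$$

We shall see that $M_a(\lambda)$ is a linear combination of the $P_j(\lambda)$. Its eigenprojections provide a starting estimate, which one Newton step at each frequency makes efficient.

Take $L=\lceil n^{1/16}\rceil$ and $K=\lceil\log L\rceil$. List all finitely supported rational sequences as $a_1,a_2,\dots$, with repetitions allowed, so that $a_l$ is supported in $[-l,l]$ and $\|a_l\|_0\le l$. Let "ave" denote the average over $4L<t\le n-4L$, and put

$$\hat F_{UV}(\lambda)=\sum_{|r|\le2L}\operatorname{ave}(U_{t+r}V_t^T)\,e^{-\mathrm ir\lambda}.$$

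**Table 1.** *The estimate $\hat P$*

1. For $l\le K$, estimate $Q_{a_l}[s,t]$ by time averages when $|s|,|t|\le L$, and by zero otherwise. Insert this and $\hat F_X$ in (2.7) to obtain $\hat M_l$.
2. At each $\lambda=2\pi r/(2L+1)$, $|r|\le L$, take the eigenprojections of the matrix $\hat M_l(\lambda)$ whose smallest gap between eigenvalues is largest. Label them so as to minimize their total distance from those at the preceding grid point.
3. Interpolate by trigonometric polynomials of degree $L$ and keep the real parts of the coefficients. Call the result $\tilde P_j$, and set $\tilde Y_j=\tilde P_j*X$.
4. Set $\tilde\eta_{jl}=a_l\cdot\tilde Y_j$ and $\hat\varphi_{jl}=\operatorname{ave}e^{\mathrm i\tilde\eta_{jl}}$. Let $\tilde Z_j$ consist of the real and imaginary parts of $e^{\mathrm i\tilde\eta_{jl}}-(1+\mathrm i\tilde\eta_{jl})\hat\varphi_{jl}$, $l\le K$.
5. Set
$$\hat c_j=\hat F_{\tilde Y_j\tilde Z_j}(\hat F_{\tilde Z_j}+I/K)^{-1},\qquad \hat\theta_j=1-\operatorname{tr}(\hat c_j\hat F_{\tilde Z_j\tilde Y_j})/\operatorname{tr}\hat F_{\tilde Y_j}.$$
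6. For $j\ne k$, set
$$T_{jk}=\hat F_{\tilde Y_j\tilde Y_k}-\hat c_j\hat F_{\tilde Z_j\tilde Y_k},\qquad \hat D_{jk}=\frac{(T_{jk}-\hat\theta_jT_{kj}^*)\hat F_X^{-1}}{1-\hat\theta_j\hat\theta_k}.$$
7. Return $\hat P_j=\tilde P_j-\Pi_L\sum_{k\ne j}(\hat D_{jk}-\hat D_{kj})$.

If a step is undefined, set $\hat P_j=I/m$. The proofs show that this has probability tending to zero.

## 3. Asymptotic properties

Consider the following conditions.

- **C1:** $\|A\|_{10}<\infty$, and $\det A(\lambda)\ne0$ for every $\lambda$.
- **C2:** The sources are independent, stationary and centered, with finite sixth moments and $f_j>0$ everywhere. The strong mixing coefficients of $S$ satisfy $\alpha(r)=O(r^{-30})$.
- **C3:** At every $\lambda$, at least $m-1$ sources are non-Gaussian.
- **C4:** $\int\theta_j^{-1}<\infty$ for every $j$.

By the weighted form of Wiener's lemma, C1 gives $\|W\|_{10}<\infty$ and $\|P_j\|_{10}<\infty$. The exponents in C1 and C2 have not been optimized. C3 is a frequency-wise version of the rule that at most one source is Gaussian. By Lemma A.4, C4 says exactly that each source has a square-integrable score. The first theorem does not use C4, so it allows discrete sources.

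Throughout, the $\hat P_j$ are relabeled to be closest to the $P_j$. The relative leakage of source $k$ into output $j$ is $\hat\varepsilon_{jk}=(f_k/f_j)^{1/2}W_j\hat P_jA_k$.

**Theorem 3.1.** *Under C1–C3, $\|\hat P-P\|^2=O_p(L/n)$, and for every $\Phi$ with $\|\Phi\|<\infty$,*

$$\sqrt n\,\langle\Phi,\hat P-P\rangle\to_dN(0,\sigma^2(\Phi)).$$

*In particular, for $j\ne k$ and every scalar filter $b$ with $\|b\|<\infty$,*

$$\sqrt n\int b\,\hat\varepsilon_{jk}\to_dN\Big(0,\int\frac{|b|^2\,\theta_j}{1-\theta_j\theta_k}\Big).$$

**Theorem 3.2.** *Under C1, C2 and C4, the experiments $(\mathbb P_{n,H})$ are locally asymptotically normal with information (2.3).*

*(a) If C3 also holds, then $\langle\Phi,\hat P\rangle$ is regular and efficient. The limit law of every regular estimate has $N(0,\sigma^2(\Phi))$ as a convolution factor, and (2.1) holds with $\sigma^2=\sigma^2(\Phi)$, with equality for $\langle\Phi,\hat P\rangle$.*

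*(b) If instead $\int\theta_j/(1-\theta_j\theta_k)=\infty$ for some $j\ne k$, then some functional $\langle\Phi,P\rangle$ has no regular estimate.*

Knowledge of the filter, such as its length, can be used afterward. For a tuple $\Delta$ of filters, put $D_{jk}=P_j\Delta_jP_k$ and

$$\mathcal I(\Delta)=\operatorname{Re}\sum_{j\ne k}\int\big\{\theta_j^{-1}\operatorname{tr}(F_X^{-1}D_{jk}F_XD_{jk}^*)+\operatorname{tr}(D_{jk}D_{kj})\big\}.$$

Then $\mathcal I(\dot P)$ equals (2.3). Let $\hat{\mathcal I}$ be the same form computed from $\tilde P$, $\hat F_X$ and $\hat\theta_j$.

Let $A^\vartheta$ be a family of filters satisfying C1 that is twice continuously differentiable in $\|\cdot\|_{10}$ near a compact set $\Theta\subset\mathbb R^p$. Choose $\tilde\vartheta\in\Theta$ and the labels to minimize $\|\hat P-P^\vartheta\|$, and set

$$\hat\vartheta=\tilde\vartheta+\arg\min_{b\in\mathbb R^p}\hat{\mathcal I}\big(\hat P-P^{\tilde\vartheta}-\partial_\vartheta P^{\tilde\vartheta}\,b\big).$$

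**Corollary 3.1.** *Let $A=A^{\vartheta_0}$ with $\vartheta_0$ interior to $\Theta$. Suppose that no other point of $\Theta$ gives the same set of projections, and that $\partial_\vartheta P^{\vartheta_0}$ has full rank. Assume C2 and C3, and that the $\theta_j$ are essentially bounded away from zero. Then $\sqrt n(\hat\vartheta-\vartheta_0)\to_dN(0,\mathbf I^{-1})$, where $b^T\mathbf Ib=\mathcal I(\partial_\vartheta P^{\vartheta_0}b)$. This is the information bound in the model $P=P^\vartheta$ with unknown sources.*

## 4. Examples and some computational issues

C1 holds for every rational filter that is finite and nonsingular on the unit circle, whether or not it has a causal inverse. The sources below may also be passed through scalar filters of this kind, since those can be absorbed into $A$.

*Independent samples.* Let $\zeta$ be i.i.d. with variance $s^2$ and characteristic function $\varphi$. For $a\cdot\zeta=\tau\zeta_0$,

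$$\Gamma_a(\lambda)=-\mathrm i\{\varphi'(\tau)+s^2\tau\varphi(\tau)\}.$$

This vanishes for all small $\tau$ only when $\zeta$ is Gaussian. Any other such source is therefore non-Gaussian at every frequency. If its density has finite Fisher information $J$, Lemma A.4 gives $\theta=1/(s^2J)$ a.e. Then (1.2) is the off-diagonal bound of [6] for standardized sources. So, for the lag-zero leakage of an instantaneous mixture, not knowing that the mixture is instantaneous and that the samples are independent costs nothing to first order.

*Random amplitudes.* Let $\zeta_t=\varsigma_t\epsilon_t$, where $\epsilon$ is standard Gaussian white noise. Let $\varsigma>0$ be independent of $\epsilon$, stationary and nonconstant, with the mixing rate and moments of C2. The same formula for $\Gamma_a$ shows that $\zeta$ is non-Gaussian at every frequency. If $E\varsigma_0^{-2}<\infty$, then $E[\epsilon_t/\varsigma_t\mid\zeta]$ is a square-integrable score, so C4 holds. The estimate is efficient without a model for $\varsigma$.

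*Binary sources.* For i.i.d. symmetric signs, $\operatorname{Im}z(\tau\zeta_0)=(\sin\tau-\tau\cos\tau)\zeta_0$, so $\theta=0$. If source $j$ is of this kind, then $\int b\,\hat\varepsilon_{jk}=o_p(n^{-1/2})$.

Table 1 uses averages, eigendecompositions, matchings, matrix inversions and Fourier integrals. No contrast is optimized over filters, so local optima do not arise. The values of $L$ and $K$ were chosen to keep the proofs short. We make no claim about their performance in finite samples.

## 5. Proofs of Theorems 3.1 and 3.2

Write $\tilde O(x)$ for $O_p(x\log^Cn)$, uniformly in frequency where relevant. Note that $n^{-1/2}\asymp L^{-8}$.

Let $Z_j$ consist of the real and imaginary parts of $z(a_l\cdot Y_j)$, $l\le K$. The population quantities behind step 5 are

$$\gamma_j=F_{S_jZ_j}(F_{Z_j}+I/K)^{-1},\quad c_j=A_j\gamma_j,\quad \theta_j^K=1-\gamma_jF_{Z_jS_j}/f_j,\quad u_j^K=S_j-\gamma_j*Z_j.$$

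By Lemma A.3, $\theta_j^K\downarrow\theta_j$ and $u_j^K\to u_j$ in mean square, where $F_{u_j}=F_{u_jS_j}=\theta_jf_j$. Under C3, $1-\theta_j^K\theta_k^K$ is bounded away from zero for large $K$. Define

$$T^0_{jk}=\hat F_{Y_jY_k}-c_j\hat F_{Z_jY_k},\qquad R_{jk}=\frac{(T^0_{jk}-\theta^K_jT_{kj}^{0*})F_X^{-1}}{1-\theta_j^K\theta_k^K},\qquad R_j=\Pi_L\sum_{k\ne j}(R_{kj}-R_{jk}),$$

and $R=(R_1,\dots,R_m)$. Finally, put

$$x_{jk}=\frac{\phi_{jk}-\theta_k\overline{\phi_{kj}}}{1-\theta_j\theta_k},\qquad v^\Phi_{jk}=-\frac{x_{jk}}{(f_jf_k)^{1/2}}*u_j.$$

Direct substitution gives

$$x_{jk}+\theta_k\overline{x_{kj}}=\phi_{jk}.\tag{5.1}$$

**Proof of Theorem 3.1.** Proposition 6.2 gives $\|\hat P-P-R\|=o_p(n^{-1/2})$. Summing the bound of Proposition 6.3 over an orthonormal basis of the filters of degree at most $L$ gives $E\|R\|^2\le CL/n$. This proves the first claim.

The same propositions show that, whenever $\Phi^{(n)}$ is nonrandom and $\|\Phi^{(n)}-\Phi\|\to0$,

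$$\sqrt n\,\langle\Phi^{(n)},\hat P-P\rangle=\Lambda_n(v^\Phi)+o_p(1).\tag{5.2}$$

By Lemma A.5 and (5.1), the limit is normal with variance

$$[v^\Phi,v^\Phi]=\sum_{j\ne k}\int\big(\theta_j|x_{jk}|^2+\theta_j\theta_kx_{jk}x_{kj}\big)=\sum_{j\ne k}\int\theta_jx_{jk}\overline{\phi_{jk}}=\sigma^2(\Phi).$$

For the last claim, take $\Phi_j^*=b(f_k/f_j)^{1/2}A_kW_j$ and let the other components of $\Phi$ be zero. Then $\phi_{jk}=b$ and all other $\phi$'s vanish. ∎

**Proof of Theorem 3.2.** Local asymptotic normality follows from Proposition 6.4 and Lemma A.5.

(a) Since $\psi_j=(\theta_jf_j)^{-1}*u_j$, equations (5.1) and (2.4) give

$$[v^\Phi,w^H]=-\sum_{j\ne k}\int\big(x_{jk}h_{jk}+\theta_jx_{jk}\overline{h_{kj}}\big)=-\sum_{j\ne k}\int h_{jk}\phi_{jk}=\langle\Phi,\dot P\rangle.\tag{5.3}$$

In the middle step we used that each integral is real. Regularity now follows from (5.2), (5.3) and Le Cam's third lemma.

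The element $v^\Phi$ has the form $w^H$ with $\overline{h_{jk}}=-\theta_jx_{jk}$. Trigonometric polynomials are dense in $L^2(d\lambda/\theta_j)$, so $v^\Phi$ lies in the closure of $\{w^H:H\in\mathcal H\}$. By (5.3), the derivative of $\nu$ has squared norm $[v^\Phi,v^\Phi]=\sigma^2(\Phi)$. The result quoted in Section 2.1 applies, and regularity gives equality in (2.1).

(b) Take $\Phi$ as at the end of the preceding proof, with $b=1$. For $B>0$, let $h=\min\{B,\theta_j/(1-\theta_j\theta_k)\}$. Put $h_{jk}=-h$ and $h_{kj}=\theta_kh$, with all other entries zero. Then (2.4) equals $\int h$, while (2.3) equals $\int h^2(\theta_j^{-1}-\theta_k)\le\int h$.

Both values are limits of those for the Fejér means of $H$, by C4 and dominated convergence. Letting $B\to\infty$ shows that $2\langle\Phi,\dot P\rangle-[w^H,w^H]$ is unbounded above on $\mathcal H$.

If some $H$ has zero information and nonzero derivative, regularity is impossible. Otherwise the convolution theorem in one-dimensional submodels shows that the limit of a regular estimate has normal factors of arbitrarily large variance, which is also impossible. ∎

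**Proof of Corollary 3.1.** Identifiability and the rank condition give $|\tilde\vartheta-\vartheta_0|=O_p(\|\hat P-P\|)=O_p(L^{-15/2})$. Let $\mathcal I^K$ and $\mathbf I^K$ be defined with $\theta_j^K$ in place of $\theta_j$. By Proposition 6.1 and (6.3) below, $\hat{\mathcal I}-\mathcal I^K$ has norm $\tilde O(L^{-4})$. Using the same letters for the associated bilinear forms, Taylor expansion yields

$$\hat\vartheta-\vartheta_0=(\mathbf I^K)^{-1}\big(\mathcal I^K(\partial_rP^{\vartheta_0},\hat P-P)\big)_{r\le p}+o_p(n^{-1/2}).$$

These linear functionals converge in norm by dominated convergence, so (5.2) applies.

Let $H_r$ be the off-diagonal part of $W\partial_rA^{\vartheta_0}$. By (5.3), the element $v^\Phi$ belonging to $\mathcal I(\partial_rP^{\vartheta_0},\cdot)$ satisfies $[v^\Phi,w^H]=[w^{H_r},w^H]$ for all $H\in\mathcal H$. Both $v^\Phi$ and $w^{H_r}$ lie in the closure of the $w^H$, so their difference has norm zero. Hence

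$$\sqrt n(\hat\vartheta-\vartheta_0)=\mathbf I^{-1}\big(\Lambda_n(w^{H_r})\big)_{r\le p}+o_p(1).$$

For the lower bound, let $B^\tau=A^{\vartheta_0+\tau b}$. The path

$$B^\tau\exp\Big\{-\int_0^\tau\operatorname{diag}\big((B^s)^{-1}\dot B^s\big)\,ds\Big\}$$

has the same projections as $B^\tau$. It satisfies the hypothesis of Proposition 6.4 with $H=\sum_rb_rH_r$. These paths therefore form a locally asymptotically normal submodel with central sequence $(\Lambda_n(w^{H_r}))_r$ and information $\mathbf I$. ∎

## 6. Propositions 6.1–6.4

The first three propositions assume C1–C3. We repeatedly use two consequences of Lemma A.1.

- Each time average below that is formed from $X$, $Y_j$, $Z_j$ and the exponentials indexed by $l\le K$, at lags $O(L)$, has root mean square error $O(L^{-15/2}\log^Cn)$.
- The covariances of $X$, $Y_j$ and $Z_j$ beyond lag $L$ have absolute sum $O(L^{-9}\log^Cn)$. Their spectra, and the first derivatives of these spectra, are $O(\log^Cn)$.

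**Proposition 6.1.** *After relabeling, $\|\tilde P_j-P_j\|_0=\tilde O(L^{-5})$.*

**Proof.** Write $a\cdot X=\sum_ja^{(j)}\cdot S_j$ and $\varphi_j=Ee^{\mathrm ia^{(j)}\cdot S_j}$. Let $q_j$ be the scalar kernel (2.6) for $S_j$ and $a^{(j)}$.

If $X_s$ and $X_t$ are replaced by $S_s$ and $S_t$ in (2.6), independence makes the off-diagonal entries vanish. The $j$th diagonal entry becomes $q_j\prod_{k\ne j}\varphi_k^2$. Therefore

$$Q_a(\lambda,\mu)=A(\lambda)\operatorname{diag}\Big(q_j(\lambda,\mu)\prod_{k\ne j}\varphi_k^2\Big)A(\mu)^*.$$

Since $F_X=A\operatorname{diag}(f_j)A^*$, it follows that

$$M_a(\lambda)=\sum_j\Big\{\prod_{k\ne j}|\varphi_k|^4\int\frac{|q_j(\lambda,\mu)|^2}{f_j(\lambda)f_j(\mu)}\,d\mu\Big\}P_j(\lambda).\tag{6.1}$$

When $\varphi\ne0$, the $j$th eigenvalue is $|\varphi|^4\rho_j(a^{(j)})$, where $\rho_j$ is the integral in (6.1) divided by $|\varphi_j|^4$. Note that $\rho_j(0)=0$. By Lemma A.2, $M_a(\lambda)$ is jointly continuous in $\lambda$ and $a$, for the norm $\|\cdot\|_{10}$.

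*Separation of the eigenvalues.* Fix $\lambda$. Suppose that $S_j$ is non-Gaussian at $\lambda$, and let $b_j$ be a sequence as in the definition. With $q_j$ and $\varphi_j$ evaluated at $\tau b_j$,

$$\frac d{d\tau}\,\frac{\Gamma_{\tau b_j}(\lambda)}{\varphi_j}=\frac{\mathrm i}{\varphi_j^2}\sum_{s,t}q_j[s,t]\,b_j[t]\,e^{-\mathrm is\lambda}.$$

The ratio on the left vanishes at $\tau=0$ but not at $\tau=1$. So the continuous function $\tau\mapsto\rho_j(\tau b_j)$ is not identically zero, and it takes every sufficiently small positive value. For the exceptional source allowed by C3, take $b_j=0$.

We can now choose $\tau_j$ so that the numbers $\rho_j(\tau_jb_j)$ are distinct. Since $\|W\|_{10}<\infty$, some $a$ with $\|a\|_{10}<\infty$ has $a^{(j)}=\tau_jb_j$ for all $j$. By continuity, some $M_{a_l}$ has distinct eigenvalues near $\lambda$. By compactness, there are $K_0$ and $c>0$ such that at every $\lambda$ some $M_{a_l}(\lambda)$ with $l\le K_0$ has all gaps at least $c$.

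*Sampling error.* Step 1 uses $O(KL^2)$ averages, and by Lemma A.2 the omitted part of each kernel has absolute sum $\tilde O(L^{-8})$. Hence $\max_l|\hat M_l-M_{a_l}|=\tilde O(L^{-11/2})$.

The matrices $WM_{a_l}A$ are diagonal, so the eigenvalues are estimated at the same rate. With probability tending to one, every selected matrix thus has true gaps at least $c/2$. The resolvent formula then shows that the selected eigenprojections are within $\tilde O(L^{-11/2})$ of the $P_j(\lambda)$.

The $P_j$ are Lipschitz, and distinct ones differ by at least one in operator norm. So the labels agree along the whole grid with probability tending to one. By the discrete Parseval identity and the Cauchy–Schwarz inequality,

$$\|\tilde P_j-P_j\|_0\le\sqrt{2L+1}\;\tilde O(L^{-11/2})+2\sum_{|r|>L}|P_j[r]|=\tilde O(L^{-5}).\qquad∎$$

**Proposition 6.2.** *We have $\|\hat P-P-R\|=\tilde O(L^{-9})$.*

**Proof.** Put $\Delta_j=\tilde P_j-P_j$. Then $\tilde Y_j=Y_j+\Delta_j*X$, and $\sum_j\Delta_j=0$ because eigenprojections sum to the identity. The coefficients of $\Delta_j$ beyond lag $L$ are nonrandom and have absolute sum $O(L^{-10})$.

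By the *size* of a process we mean its empirical $L^4$ norm over the time points at which it is used. Minkowski's inequality shows that $\Delta_j*X$ has size $\tilde O(L^{-5})$, and that the lags beyond $L$ contribute $O_p(L^{-10})$.

Fix $l$, and write $\eta=a_l\cdot Y_j$, $\varphi=Ee^{\mathrm i\eta}$ and $d=a_l\cdot(\Delta_j*X)$. Then $\hat\varphi_{jl}-\varphi=\tilde O(L^{-5})$. The corresponding complex coordinate of $\tilde Z_j-Z_j$ equals

$$\mathrm i(e^{\mathrm i\eta}-\varphi)d-(\hat\varphi_{jl}-\varphi)(1+\mathrm i\eta)+O\big(d^2+|d|\,|\hat\varphi_{jl}-\varphi|\big).\tag{6.2}$$

It is also bounded by $2|d|+|\hat\varphi_{jl}-\varphi|(1+|\eta|)$, so it has size $\tilde O(L^{-5})$. There are $4L+1$ lags, and $(F_{Z_j}+I/K)^{-1}$ has norm at most $K$. Therefore

$$|\hat c_j-c_j|+|\hat\theta_j-\theta_j^K|+|\hat F_X^{-1}-F_X^{-1}|=\tilde O(L^{-4}).\tag{6.3}$$

Now let $k\ne j$ and expand $\operatorname{ave}(\tilde Z_{j,t+r}\tilde Y_{k,t}^T)$ by (6.2). The quadratic terms and the coefficients of $\Delta$ beyond lag $L$ contribute $\tilde O(L^{-10})$, uniformly in $r$.

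The remaining linear terms combine time averages with coefficients $\tilde O(L^{-5})$. Over all $r$, there are $O(L^2\log^Cn)$ such averages. Replacing them by their expectations therefore costs $\tilde O(L^{-21/2})$ in total. The expectations are of three kinds.

- Those of $(e^{\mathrm i\eta_r}-\varphi)X_sY_{k,0}^T$ vanish. Indeed, the outer factors are centered functions of two different sources, and each term of $X=Y_1+\dots+Y_m$ involves only one source.
- Those of $(1+\mathrm i\eta_r)Y_{k,0}^T$ vanish by independence.
- Those of $Z_{j,r}X_s^T$ equal those of $Z_{j,r}Y_{j,s}^T$.

We sum over $|r|\le2L$, use the bound on covariances beyond lag $L$, and treat $\hat F_{\tilde Y_j\tilde Y_k}$ in the same way. This gives

$$\hat F_{\tilde Z_j\tilde Y_k}=\hat F_{Z_jY_k}+F_{Z_jY_j}\Delta_k^*+\tilde O(L^{-9}),$$

$$\hat F_{\tilde Y_j\tilde Y_k}=\hat F_{Y_jY_k}+\Delta_jF_{Y_k}+F_{Y_j}\Delta_k^*+\tilde O(L^{-9}).$$

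Both quantities are $\tilde O(L^{-5})$. By (6.3), replacing the weights in step 6 by their population values costs $\tilde O(L^{-9})$. Since $F_{Y_j}-c_jF_{Z_jY_j}=\theta_j^KF_{Y_j}$,

$$T_{jk}=T_{jk}^0+\Delta_jF_{Y_k}+\theta_j^KF_{Y_j}\Delta_k^*+\tilde O(L^{-9}).$$

The terms in $\Delta_k^*$ cancel in $T_{jk}-\theta_j^KT_{kj}^*$. As $F_{Y_k}F_X^{-1}=P_k$, we obtain

$$\hat D_{jk}=\Delta_jP_k+R_{jk}+\tilde O(L^{-9}).$$

Finally,

$$\sum_{k\ne j}(\Delta_jP_k-\Delta_kP_j)=\Delta_j(I-P_j)+\Delta_jP_j=\Delta_j.$$

Thus $\|\hat P_j-\Pi_LP_j-R_j\|=\tilde O(L^{-9})$, while $\|P_j-\Pi_LP_j\|=O(L^{-10})$. ∎

**Proposition 6.3.** *For large $n$ and all $\Phi$, $nE\langle\Phi,R\rangle^2\le C\|\Phi\|^2$. If $\|\Phi^{(n)}-\Phi\|\to0$, then $\sqrt n\langle\Phi^{(n)},R\rangle=\Lambda_n(v^\Phi)+o_p(1)$.*

**Proof.** For any $\Phi^{(n)}$, put $\Psi_{jk}=\Pi_L(\Phi_j^{(n)}-\Phi_k^{(n)})$ and

$$G_{jk}=\frac{F_X^{-1}\Psi_{jk}^*-\theta_k^K\Psi_{kj}F_X^{-1}}{1-\theta_j^K\theta_k^K}.$$

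Collecting the terms in $T^0_{jk}$ gives

$$\langle\Phi^{(n)},R\rangle=-\sum_{j\ne k}\int\operatorname{tr}(G_{jk}T^0_{jk})=-\sum_{j\ne k}\operatorname{ave}(Y_{k,t}^TV_{jk,t}),$$

where $V_{jk}=(\Pi_{2L}G_{jk})*Y_j-\{\Pi_{2L}(G_{jk}c_j)\}*Z_j$. This is a centered function of $S_j$ alone.

Each entry of $G_{jk}$ or $G_{jk}c_j$ is a sum of products $pg$. Here $p$ has degree at most $L$ and $\|p\|\le C\|\Phi^{(n)}\|$, while $|g'|\le\log^Cn$. By the Cauchy–Schwarz inequality for the coefficients of $g$,

$$\|(I-\Pi_{2L})(pg)\|\le\|p\|\sup|g-\Pi_Lg|\le C\|\Phi^{(n)}\|L^{-1/2}\log^Cn.$$

Hence $V_{jk}$ differs from $(G_{jk}A_j)*u_j^K$ by $o(1)\|\Phi^{(n)}\|$ in root mean square. Since $F_{u_j^K}\le f_j$, Lemma A.5(a) proves the first claim.

If $\Phi^{(n)}\to\Phi$, then $G_{jk}$ converges in $\|\cdot\|$ to the filter $G_{jk}^\infty$ defined with $\Phi$ and $\theta$ and without truncation. By Lemma A.3 and dominated convergence, $V_{jk}\to(G^\infty_{jk}A_j)*u_j$ in mean square.

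Lemma A.5 lets us substitute this limit, extend the sum to $1\le t\le n$, and move the filter $A_k$ from $S_k$ to the other factor. Finally, $A_k^*F_X^{-1}=W_k/f_k$ implies $A_k^*G_{jk}^\infty A_j=x_{jk}/(f_jf_k)^{1/2}$. ∎

The observed stretch does not determine any stretch of the sources, so its likelihood has no product form. The next proof works with test functions instead.

**Proposition 6.4.** *Assume C1, C2 and C4. Let $\tau\mapsto A^\tau$ be continuously differentiable in $\|\cdot\|_1$, with $A^0=A$. Suppose that $H^\tau=(A^\tau)^{-1}\dot A^\tau$ has zero diagonal, and write $H=H^0$. Then, under $A$, the log-likelihood ratio of $A^{1/\sqrt n}$ to $A$ is*

$$\Lambda_n(w^H)-\tfrac12[w^H,w^H]+o_p(1).$$

**Proof.** Put $\iota=[w^H,w^H]$ and $\Sigma_n=n^{-1/2}\sum_{t=1}^n\psi_t^T(H*S)_t$. By Lemma A.5, $\Sigma_n=\Lambda_n(w^H)+o_p(1)$.

Regard filters as operators on sequences, and let $\chi$ be multiplication by the indicator of $\{1,\dots,n\}$. For $0\le x\le1$ and $\tau=x/\sqrt n$, the data are $X^x=\chi A^\tau S$.

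*Step 1: differentiation.* Let $G$ be a smooth, compactly supported function of the data, and put $\bar G(S)=G(X^x)$. The chain rule gives

$$\frac d{d\tau}EG(X^x)=E[\nabla\bar G(S)\cdot MS],\qquad M=(A^\tau)^{-1}\chi A^\tau H^\tau.$$

The entries $M_{ab}$, indexed by pairs of a source and a time, are absolutely summable. By Lemma A.4, the right side equals $E[G(X^x)\delta(M)]$, where

$$\delta(M)=\sum_{a,b}M_{ab}(\psi_aS_b-1_{a=b}).$$

Now $M-\chi H^\tau=(A^\tau)^{-1}(\chi A^\tau-A^\tau\chi)H^\tau$. The entries of the commutator have absolute sum at most $C\|A^\tau\|_1$. Hence $E|\delta(M)-\delta(\chi H^\tau)|\le C$.

Because the diagonal of $H^\tau$ vanishes, Lemma A.5(a) gives $E|\delta(\chi H^\tau)-\sqrt n\,\Sigma_n|\le C\sqrt n\,\|H^\tau-H\|_0$. With $\delta_x=\delta(M)/\sqrt n$, we have shown that

$$EG(X^y)-EG(X^0)=\int_0^yE[G(X^x)\delta_x]\,dx,\qquad \sup_xE|\delta_x-\Sigma_n|\to0.\tag{6.4}$$

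The identity equates two finite signed measures, so it extends to bounded measurable $G$.

*Step 2: an observable approximation to the score.* We construct statistics $U_n$ such that

$$\sup_xE|U_n(X^x)-\Sigma_n-x\iota|\to0.\tag{6.5}$$

Let $g_j$ be a centered trigonometric polynomial in finitely many coordinates of $S_j$. Put $\hat S=WX^x$ and

$$U_n^g=n^{-1/2}\sum_j\sum_{t=1}^ng_j(\hat S_j)_t\,(H\hat S)_{j,t}.$$

We have $\hat S=S+\tau HS+e$, where $e=(WA^\tau-I-\tau H)S-W(1-\chi)A^\tau S$. The first filter in $e$ has norm $o(n^{-1/2})$, and $\|W\|_1$ and $\|HW\|_1$ are finite. So the $L^4$ norms of $e_t$ and $(He)_t$, summed over the times used in $U_n^g$, are $o(\sqrt n)$.

Taylor expansion and the $L^1$ ergodic theorem now give, in $L^1$ and uniformly in $x$,

$$U_n^g=n^{-1/2}\sum_j\sum_{t=1}^ng_{j,t}(HS)_{j,t}+x\,\iota(g)+o(1),$$

where

$$\iota(g)=\sum_j\Big\{\sum_sE[\partial_sg_j]\,E[(HS)_{j,s}(HS)_{j,0}]+E[g_j\,(H^2S)_{j,0}]\Big\}.$$

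Here we used that $(HS)_j$ is independent of $S_j$. Since $E\partial_sg_j=E[g_j\psi_{j,s}]$, the first term in braces is $\int F_{g_j\psi_j}\sum_k|H_{jk}|^2f_k$.

Let $g_j\to\psi_j$ in mean square. Then $\iota(g)\to\iota$, because $F_{\psi_j}=(\theta_jf_j)^{-1}$ and $F_{\psi_jS_j}=1$. By Lemma A.5(a), the leading sum approaches $\Sigma_n$ uniformly in $n$. A diagonal choice of $g$ gives (6.5).

*Step 3: the likelihood ratio.* Fix $B$. For measurable $G$ with $|G|\le1$, let

$$G_x=G\,1\{|U_n|\le B\}\exp(-xU_n+x^2\iota/2).$$

By (6.4) and Fubini's theorem,

$$EG_1(X^1)-EG_0(X^0)=\int_0^1E\big[G_x(X^x)\{\delta_x-U_n(X^x)+x\iota\}\big]\,dx.$$

By (6.4) and (6.5), this tends to zero uniformly in $G$. If $\mathcal L_n$ is the likelihood ratio, it follows that

$$E\big[1\{|U_n|\le B\}\,|\mathcal L_ne^{-U_n+\iota/2}-1|\big]\to0$$

under $A$. Since $U_n(X^0)=\Sigma_n+o_p(1)$ is tight, the proposition follows. ∎

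## 7. Conclusion

Under C1–C4, a convolutive mixture can be separated blindly with the same first-order accuracy as if the laws of the source processes were known. The accuracy is given by (1.2), and one Newton step from an algebraic starting estimate attains it. The limit theorems concern a fixed number of sources with fixed laws, observed without noise. The weakest decay conditions under which they hold remain to be found.

## Appendix

Conditions C1 and C2 are assumed throughout.

### A.1. Covariance bounds

We use two classical facts [4]. Davydov's inequality gives $|\operatorname{Cov}(U,V)|\le C\alpha(r)^{1/3}\|U\|_{L^3}\|V\|_{L^3}$ for functions of a past and a future that are $r$ steps apart. Ibragimov's central limit theorem applies to centered stationary sequences with third moments and $\sum_r\alpha(r)^{1/3}<\infty$.

Bounded functions of finitely many coordinates have summable covariances and are dense in $L^2$. Hence all centered square-integrable functions of $S$ have spectral densities, and $\int|F_{UV}|\le\|U\|_{L^2}\|V\|_{L^2}$.

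A sequence $a$ has *type* $(B,D)$, where $B\ge1$, if $\sum_t\{1+(|t|-D)_+\}^{10}|a[t]|\le B$. A *monomial* of type $(B,D)$ is $e^{\mathrm ia\cdot S}$ times at most two factors $a'\cdot S$, with all sequences of that type. The variables averaged in Propositions 6.1 and 6.2 are linear combinations of monomials with $B=\log^Cn$ and $D=O(L)$. For the coordinates of $X$, $Y_j$ and $Z_j$ themselves we may take $D=0$.

**Lemma A.1.** *For monomials $\xi,\xi'$ of type $(B,D)$,*

$$|\operatorname{Cov}(\xi_r,\xi'_0)|\le CB^5\{1+(|r|-2D)_+\}^{-10}.$$

*Consequently, $E|\operatorname{ave}\xi-E\xi|^2\le CB^5(D+1)/n$.*

**Proof.** Both monomials have $L^3$ norm at most $CB^2$, so we may assume that $s=(|r|-2D)/3\ge1$. Truncate every sequence to $|t|\le D+s$. Each linear form changes by at most $CBs^{-10}$ in $L^6$. By Hölder's inequality, each monomial changes by at most $CB^3s^{-10}$ in $L^2$. The truncated variables are at least $s$ steps apart, and Davydov's inequality applies. ∎

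**Lemma A.2.** *Let $q$ be the kernel (2.6) for one source $\zeta$ and a sequence $a$. Then $|q[s,t]|\le C(1+\|a\|_{10})(1+|s|+|t|)^{-10}$.*

**Proof.** The kernel is bounded, so let $r=\max(|s|,|t|)\ge4$. Truncating $a$ to $[-r/4,r/4]$ changes $q[s,t]$ by at most $C\|a\|_{10}r^{-10}$. One of the points $0,s,t$ lies to one side of the other two, at distance at least $r/2$. Across this gap, Davydov's inequality factors the expectations with error $O(r^{-10})$.

If the isolated point is $s$ or $t$, all three terms of (2.6) then vanish, since $\zeta$ is centered. If it is $0$, the middle term vanishes and the other two cancel. ∎

### A.2. Calculation of the score

**Lemma A.3.** *For every $\lambda$, $\theta_j^K(\lambda)\downarrow\theta_j(\lambda)$. The variables $u_j^K$ converge in mean square to a limit $u_j$, and almost everywhere*

$$F_{u_j^K}\le f_j,\qquad F_{u_j^K-u_j}\le(\theta_j^K-\theta_j)f_j,\qquad F_{u_j}=F_{u_jS_j}=\theta_jf_j.$$

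*The process $u_j$ is uncorrelated with $z(a\cdot S_j)$ for every summable $a$. Under C3, $\sup_\lambda\theta_j^K\theta_k^K<1$ for $j\ne k$ and large $K$.*

**Proof.** We have $a_l\cdot Y_j=a_l^{(j)}\cdot S_j$. Since $W_jA_j=1$, the sequences $a_l^{(j)}$ are dense for $\|\cdot\|_{10}$. By Lemma A.1 and dominated convergence, the spectra in (2.2) are continuous in the sequences for this norm. So the infimum in (2.2) may be taken over the $a_l^{(j)}$.

Drop the index $j$. The vector $\gamma$ minimizes

$$f-2\operatorname{Re}(\gamma F_{ZS})+\gamma F_Z\gamma^*+|\gamma|^2/K,$$

and the minimum is $\theta^Kf$. Hence $\theta^K\downarrow\theta$ and $\theta f\le F_{u^K}\le\theta^Kf$. Also $|\gamma|^2\le Kf$.

For $K'>K$, pad the minimizer for $K$ with zeros and insert it in the criterion for $K'$. The value is at most $\theta^Kf$. It exceeds the minimum $\theta^{K'}f$ by at least $F_{u^K-u^{K'}}$. This proves convergence in mean square, the bound on $F_{u^K-u}$, and $F_u=\theta f$.

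The normal equations give $F_{u^KS}=\theta^Kf$ and $F_{u^KZ}=\gamma/K\to0$. The formula for $F_{uS}$ follows, and so does the orthogonality, by density.

Under C3, the open sets $\{\theta_j^K\theta_k^K<1\}$ increase to the whole circle. Compactness gives the last claim. ∎

A *score* of $S_j$ is a square-integrable function $\psi_j$ of its path such that $E[\psi_{j,t}\,g]=E[\partial g/\partial S_{j,t}]$. Here $g$ is any smooth function of finitely many summable linear forms in $S_j$ that grows at most linearly, together with its gradient.

**Lemma A.4.** *A score exists if and only if $\int\theta_j^{-1}<\infty$. It is then $\psi_j=(\theta_jf_j)^{-1}*u_j$, so that $F_{\psi_j}=(\theta_jf_j)^{-1}$ and $F_{\psi_jS_j}=1$.*

**Proof.** If the integral is finite, Lemma A.3 shows that this $\psi_j$ is well defined and has the stated spectra. It is centered and uncorrelated with every $z(a\cdot S_j)$. Therefore

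$$E[\psi_{j,t}e^{\mathrm ia\cdot S_j}]=\mathrm i\,E[\psi_{j,t}\,a\cdot S_j]\,Ee^{\mathrm ia\cdot S_j}=\mathrm i\,a[t]\,Ee^{\mathrm ia\cdot S_j}.$$

This is the required identity for exponentials. Fourier inversion extends it to smooth compactly supported $g$, and a cutoff extends it to linear growth.

Conversely, any score $\psi$ satisfies $F_{\psi S_j}=1$ and is uncorrelated with every $z(a\cdot S_j)$. So $F_{\psi u_j}=1$, and the Cauchy–Schwarz inequality gives $(\theta_jf_j)^{-1}\le F_\psi$, which is integrable. The score is unique because exponentials span a dense subspace of $L^2$. ∎

By independence, the defining identity also holds for functions $g$ that involve the other sources.

### A.3. Bilinear sums

**Lemma A.5.** *Let $j\ne k$, let $V$ be a centered square-integrable function of $S_j$, and let $B$ be a scalar filter with $\|B\|_0<\infty$.*

*(a) For any finite set $\mathcal T$ of times, $E\{\sum_{t\in\mathcal T}V_t(B*S_k)_t\}^2\le C|\mathcal T|\,\|B\|_0^2\,EV^2$.*

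*(b) In mean square, $n^{-1/2}\sum_{t=1}^n\{V_t(B*S_k)_t-(\overline B*V)_tS_{k,t}\}\to0$.*

*(c) For every $v$ as in Section 2.3, $\Lambda_n(v)\to_dN(0,[v,v])$.*

**Proof.** For (a), condition on $S_j$ and use that the spectral density of $B*S_k$ is at most $C\|B\|_0^2$.

If $B$ has finite length, the sum in (b) reduces to boundedly many boundary terms. The general case follows from (a).

For (c), first let the $v_{jk}$ be bounded functions of finitely many coordinates, so that Ibragimov's theorem applies. Two summands are uncorrelated unless they involve the same pair of sources. By independence, the limiting variance is

$$\sum_{j\ne k}\sum_t\big\{E[v_{jk,t}v_{jk,0}]\,E[S_{k,t}S_{k,0}]+E[v_{jk,t}S_{j,0}]\,E[v_{kj,0}S_{k,t}]\big\},$$

which equals $[v,v]$ by Parseval's identity. Such functions are dense, and $[v,v]$ is continuous in mean square. Part (a) extends the limit to all $v$. ∎
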